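\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\fl}{f{}l}
\newcommand{\F}{\mathbb F}
\newcommand{\fro}{\mathsf F}
\newcommand*{\trans}{^{\top}}
\newcommand*{\herm}{^{\mathsf H}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\macheps}{\bm u}
\newcommand*{\epsn}{\epsilon_{\textup{n}}}
\newcommand*{\epso}{\epsilon_{\textup{o}}}
\newcommand*{\epsa}{\epsilon_{\textup{a}}}
\newcommand*{\epsB}{\epsilon_{\textup{B}}}

\begin{document}

\title{Aligned Householder orthogonalization\\ with a non-standard inner product}
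\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao proved that \(k\) Householder reflections in the inner product of a positive definite matrix \(B\) add at most \(O(k^2\kappa_2(B)\epsB)\) to the loss of orthogonality of an initial basis \(U\), where \(\epsB\) is the normwise error of one inner product.
We rotate \(U\), widen the reorthogonalization step, and reduce this bound to \(O(k\kappa_2(B)\epsB)\) for inputs of any rank.
In the same rounding model, no deterministic algorithm that accesses \(B\) only through polynomially many (in \(k\)) inner products does better in the worst case by more than a factor \(O(\log k)\).
The added loss is also \(O\bigl(k^{3/2}\norm{B}_2(\norm{U}_2+\norm{Q}_2)^2\epsB\bigr)\), where \(Q\) is the computed basis.
Within the model, both bounds fail for the unmodified algorithm.
We also bound the residual of both algorithms, which was left open.
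The upper bounds assume that \(B\) is not too ill-conditioned, that \(U\) is nearly orthonormal, and that \(\epsB\) is at least \(k\) times the unit roundoff.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a positive definite matrix \(B\in\F^{n\times n}\), where \(\F\) is \(\mathbb R\) or \(\mathbb C\), and a matrix \(X\in\F^{n\times k}\) of arbitrary rank with \(k\leq n\).
To orthogonalize \(X\) in the \emph{\(B\)-inner product} is to find \(Q\in\F^{n\times k}\) and an upper triangular \(R\) with
\begin{equation}
\label{eq:QR}
X=QR,\qquad Q\herm BQ=I_k.
\end{equation}
This is a basic step in generalized least squares solvers and in subspace methods for definite generalized eigenvalue problems.
Computed factors \(\hat Q\) and \(\hat R\) are judged by the \emph{loss of orthogonality} \(\norm{\hat Q\herm B\hat Q-I_k}_2\) and by the \emph{residual} \(X-\hat Q\hat R\).
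We write \(\kappa=\kappa_2(B)\) and denote the unit roundoff by \(\macheps\).

Methods that take linear combinations of the columns of \(X\) have been analyzed in detail.
For classical Gram--Schmidt with reorthogonalization, applied to an input of full numerical rank, Rozlo\v zn\'\i k et al.~\cite{RTSK2012} bound the loss of orthogonality by \(O(n^{3/2}k\macheps)\norm{B}_2\norm{\hat Q}_2^2\).
Lowery and Langou~\cite{LL2014} obtain the first-order bound \(O(nk^2\macheps)\norm{B}_2\norm{\hat Q}_2^2\) for Cholesky-QR preceded by a Euclidean QR factorization.
Shifted Cholesky-QR is treated in~\cite{FKNYY2020}.
The factor \(\norm{B}_2\norm{\hat Q}_2^2\) is at most about \(\kappa\), and it is much smaller when \(\Span(\hat Q)\) contains no vector with a small Rayleigh quotient.

Less is known about methods based on reflections.
Trefethen~\cite{Trefethen2010} computes a QR factorization by reflecting the input onto a prescribed orthonormal set.
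Shao~\cite{Shao2021} made this approach practical for~\eqref{eq:QR} by giving a cheap construction of such a set \(\hat U\).
Let \(\epso=\norm{\hat U\herm B\hat U-I_k}_2\), and let \(\epsB\) bound the normwise error of one inner product (see~\eqref{eq:model} below).
His main theorem~\cite[Theorem~4]{Shao2021} states that
\begin{equation}
\label{eq:Shao}
\norm{\hat Q\herm B\hat Q-I_k}_2\leq\epso+O(k^2\kappa\epsB)
\qquad\text{if \(18k\kappa\epsB<1\) and \(\epso\leq1\)}.
\end{equation}
The first-order term in his proof is of size \(k^{3/2}\kappa\epsB\).
He leaves the analysis of the residual open, and suggests on the basis of experiments that it grows linearly with \(\kappa\).
Recently, He and Shao~\cite{HS2026} proposed a two-stage method built on one block reflection.
They extend the method to the \(B\)-inner product, while their rounding error analysis is for \(B=I_n\).

In this paper we strengthen~\eqref{eq:Shao} in its dependence on both \(k\) and \(B\).
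We make two small changes to Shao's algorithm: the initial basis is rotated so that \(U\herm BX\) is upper triangular, and the \(j\)th Householder vector is reorthogonalized against all columns of \(U\) except the \(j\)th.
Suppose that \(\epsB\geq k\macheps\), that \(k\kappa\epsB+\sqrt k\epso\) is below an absolute constant, and that \(\hat Q\) is formed as in~\eqref{eq:Shao}, by applying every reflection to every column of \(\hat U\).
Our main result, Theorem~\ref{thm:main}, is that for every \(X\)
\begin{equation}
\label{eq:main}
\norm{\hat Q\herm B\hat Q-I_k}_2
\leq\epso+O\bigl(\min\{k\kappa,\;k^{3/2}\mu^2\}\,\epsB\bigr),
\qquad
\mu=\norm{B}_2^{1/2}\bigl(\norm{\hat U}_2+\norm{\hat Q}_2\bigr).
\end{equation}
The first bound in~\eqref{eq:main} is linear in \(k\).
In Shao's rounding model it is optimal up to a factor \(\log k\), among all deterministic algorithms that access \(B\) only through polynomially many inner products.
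The second bound brings Householder orthogonalization close to the form of the bounds in~\cite{LL2014,RTSK2012}, although it also involves \(\norm{\hat U}_2\).
Examples in the rounding model show that neither bound holds for the unmodified algorithm.

Under similar smallness assumptions we also bound the residual of both algorithms.
It is linear in \(\kappa\) when measured in the \(B\)-norm.
In the \(2\)-norm, the worst case of the unmodified algorithm in the rounding model has exponent \(3/2\).

Rotating the target basis by the unitary factor of a small QR factorization is a known device.
He and Shao~\cite[Sections~3.2 and~5]{HS2026} use it to make the kernel of a block reflection well-conditioned, and they credit it to earlier work.
For \(B=I_n\), Householder vectors with the resulting structure occur when a triangle is stacked on another block~\cite{DGHL2012}, and in the Householder interpretation of modified Gram--Schmidt~\cite{BP1992}.
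Our contribution is to enforce this structure in finite precision for inputs of any rank, and to prove the upper and lower bounds above.

Section~\ref{sec:preliminary} contains a lemma on products of reflections.
The algorithms are described in Section~\ref{sec:algorithm} and the initial basis in Section~\ref{sec:initial}.
Section~\ref{sec:rounding} gives the upper bounds, Section~\ref{sec:examples} the lower bounds, and Section~\ref{sec:conclusions} some remaining questions.

\section{Householder reflections}
\label{sec:preliminary}

For a vector or matrix \(Y\) with \(n\) rows we set \(\norm{Y}_B=\norm{B^{1/2}Y}_2\).
We write \(Y_m\) for the first \(m\) columns of \(Y\), \(Y_{>m}\) for the remaining ones, and \(Y_J\) for those indexed by a set \(J\).
The columns of an identity matrix are denoted by \(e_i\).

If \(\norm{w}_B=1\), the \emph{reflection along \(w\)} is \(H=I_n-2ww\herm B\).
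It satisfies \(H^2=I_n\) and \(H\herm BH=B\), so it preserves \(B\)-inner products.
Given \(w_1,\dotsc,w_k\) of unit \(B\)-norm with reflections \(H_1,\dotsc,H_k\), define
\[
W=[w_1,\dotsc,w_k],\qquad
z_i=H_1\dotsm H_{i-1}w_i,\qquad
Z=[z_1,\dotsc,z_k],
\]
and
\begin{equation}
\label{eq:tau}
\tau=\min\bigl\{\sqrt k,\;1/\sigma_{\min}(B^{1/2}W)\bigr\}\in[1,\sqrt k\,].
\end{equation}
When \(H_1\dotsm H_ky\) is evaluated, an error in the inner product with \(w_i\) reaches the result in the direction \(z_i\).
The amplification of such errors is therefore governed by \(\norm{Z}_B\).
The identity in the next lemma is the WY representation~\cite{BV1987}, and a similar amplification factor for block reflections appears in~\cite[Section~4]{HS2026}.

\begin{lemma}
\label{lem:Z}
We have \(H_1\dotsm H_m=I_n-2Z_mW_m\herm B\) for \(m\leq k\), and \(\norm{Z}_B\leq\tau\).
\end{lemma}
\begin{proof}
Sum the identities \(H_1\dotsm H_i-H_1\dotsm H_{i-1}=-2z_iw_i\herm B\) to get the first claim.
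It shows that \(I_n-2(B^{1/2}Z)(B^{1/2}W)\herm\) is unitary.
Hence
\[
\norm{Z}_B\,\sigma_{\min}(B^{1/2}W)\leq\norm{(B^{1/2}Z)(B^{1/2}W)\herm}_2\leq1.
\]
Also \(\norm{Z}_B\leq\sqrt k\), because \(\norm{z_i}_B=1\).
\end{proof}

\section{Householder orthogonalization}
\label{sec:algorithm}

Let \(U=[u_1,\dotsc,u_k]\) satisfy \(U\herm BU=I_k\).
Algorithm~\ref{alg:house} constructs reflections with \(H_k\dotsm H_1X=UR\) and then forms \(Q=H_1\dotsm H_kU\).
We use \(\sign(a)=a/|a|\) for \(a\neq0\), and \(\sign(0)=1\).
The right-looking version is listed column by column, which changes the order of its operations but not their results.

\begin{algorithm}[!tb]
\caption{Householder orthogonalization}
\label{alg:house}
\begin{algorithmic}[1]
\REQUIRE \(X\), \(B\), an initial basis \(U\), and index sets \(J_1,\dotsc,J_k\) as in~\eqref{eq:J}.
\ENSURE \(Q\) and \(R\) as in~\eqref{eq:QR}.
\FOR{\(j=1,\dotsc,k\)}
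  \STATE \(x\gets x_j\).
  \FOR{\(i=1,\dotsc,j-1\)}
    \STATE \(x\gets x-2w_i(w_i\herm Bx)\).
    \STATE (right-looking only) \(r_{i,j}\gets u_i\herm Bx\), \ \(x\gets x-u_ir_{i,j}\).
  \ENDFOR
  \STATE (left-looking only) \(r\gets U_{j-1}\herm Bx\), \ \(x\gets x-U_{j-1}r\), where \(r=[r_{1,j},\dotsc,r_{j-1,j}]\trans\).
  \STATE \(r_{j,j}\gets-\sign(u_j\herm Bx)\norm{x}_B\), \ \(v\gets x/r_{j,j}\) \ (\(v\gets0\) if \(x=0\)).
  \label{step:diag}
  \STATE \(g\gets v-u_j\), \ \(h\gets g-U_{J_j}(U_{J_j}\herm Bg)\), \ \(w_j\gets h/\norm{h}_B\).
  \label{step:reorth}
\ENDFOR
\STATE \(Q\gets U\).
\FOR{\(i=k,\dotsc,1\)}
  \STATE \(Q\gets Q-2w_i(w_i\herm BQ)\), on all columns (\emph{full} accumulation) or on columns \(i,\dotsc,k\) (\emph{half} accumulation).
  \label{step:acc}
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are two choices for the reorthogonalization in Step~\ref{step:reorth}:
\begin{equation}
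\label{eq:J}
J_j=\{1,\dotsc,j-1\}\quad\text{(\emph{one-sided})},\qquad
J_j=\{1,\dotsc,k\}\setminus\{j\}\quad\text{(\emph{two-sided})}.
\end{equation}
The one-sided choice gives Algorithms~1 and~2 of~\cite{Shao2021} with their recommended reorthogonalization, up to two conventions.
We attach the sign to \(r_{j,j}\) instead of \(u_j\), and when \(x=0\) we reflect along \(u_j\) instead of skipping the step.

The two-sided choice is meant for a basis that is \emph{aligned} with \(X\), in the sense that \(U\herm BX\) is upper triangular.
In exact arithmetic, the one-sided algorithm produces
\(w_j\in\Span\{x_1,\dotsc,x_j,u_1,\dotsc,u_j\}\).
For an aligned basis this space is \(B\)-orthogonal to \(U_{>j}\), so the two choices are mathematically equivalent and \(U\herm BW\) is diagonal.
The sign in Step~\ref{step:diag} makes the diagonal entries at least \(1/\sqrt2\) in modulus, whence \(\tau\leq\sqrt2\).

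In finite precision, cancellation may leave a vector \(x\) that consists mostly of rounding errors.
Alignment then says nothing about the direction of \(v\).
The two-sided step keeps \(U\herm BW\) nearly diagonal in this case too.

\section{Construction of an aligned basis}
\label{sec:initial}

Any \(B\)-orthonormal \(U^{(0)}\in\F^{n\times k}\) can be aligned.
If \((U^{(0)})\herm BX=PS\) is a Euclidean QR factorization, then \(U=U^{(0)}P\) is \(B\)-orthonormal and \(U\herm BX=S\).
Algorithm~\ref{alg:init} applies this to the basis from~\cite[Algorithm~3]{Shao2021}.
That basis has only \(k\) nonzero rows, so the cost is \(O(k^2)\) inner products and \(O(k^3)\) further operations.
Algorithm~\ref{alg:house} needs \(O(k^2)\) inner products and \(O(nk^2)\) further operations for either choice in~\eqref{eq:J}.

\begin{algorithm}[!tb]
\caption{Construction of an aligned basis}
\label{alg:init}
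\begin{algorithmic}[1]
\REQUIRE \(X\) and \(B\).
\ENSURE A \(B\)-orthonormal \(U\) that is aligned with \(X\).
\STATE Evaluate \(\tilde B=[e_i\herm Be_j]_{i,j\leq k}\) and its Cholesky factorization \(\tilde B=T\herm T\).
\STATE Solve \(TV=I_k\) by substitution, and set \(U^{(0)}\gets[V\herm,0]\herm\).
\STATE \(C\gets(U^{(0)})\herm BX\).
\STATE Triangularize \(C\) by Givens rotations of adjacent rows, and apply the same rotations to \((U^{(0)})\herm\) to obtain \(U\herm\).
\end{algorithmic}
\end{algorithm}

\section{Numerical stability}
\label{sec:rounding}

We first analyze the accumulation of arbitrary reflections.
We then specialize to the reflections of Algorithm~\ref{alg:house}, and finally account for the residual and for the initial basis.

\subsection{Rounding models}

We use the models of~\cite{Shao2021}.
Each arithmetic operation and square root has relative error at most \(\macheps\leq1/10\), multiplication by \(2\) is exact, and there is no overflow or underflow.
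Inner products satisfy
\begin{equation}
\label{eq:model}
\lvert\fl(v\herm Bw)-v\herm Bw\rvert\leq\epsB\norm{B}_2\norm{v}_2\norm{w}_2,
\qquad\epsB\geq\macheps.
\end{equation}
This is equivalent to a backward error \(\Delta B\), depending on \(v\) and \(w\), with \(\norm{\Delta B}_2\leq\epsB\norm{B}_2\).
When \(v=w\), only the real part is kept.

Hats denote computed quantities, \(\hat U\) is the stored initial basis, and \(\epso=\norm{\hat U\herm B\hat U-I_k}_2\).
For computed Householder vectors \(\hat W=[\hat w_1,\dotsc,\hat w_k]\) we put
\[
\epsn=\max_i\lvert\hat w_i\herm B\hat w_i-1\rvert,
\qquad w_i=\hat w_i/\norm{\hat w_i}_B.
\]
From now on \(H_i\), \(W\), \(Z\) and \(\tau\) refer to these exactly normalized vectors \(w_i\).
Every \(O(\cdot)\) is a bound with an absolute constant, and no higher-order terms are dropped.
In an equation between vectors of \(\F^n\), an \(O(\cdot)\) term is measured in the \(B\)-norm.

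Entrywise relative errors of size \(\macheps\) change a vector \(y\) by at most \(\kappa^{1/2}\macheps\norm{y}_B\) in the \(B\)-norm.
We also use the following consequence of~\cite[Lemma~5]{Shao2021}.
If \(\kappa\epsB\leq1\), \(\epsn<1\) and \(\epsn=O(\kappa\epsB)\), then
\begin{equation}
\label{eq:onestep}
\fl\bigl(y-2\hat w_i(\hat w_i\herm By)\bigr)=H_iy+O(\kappa\epsB\norm{y}_B).
\end{equation}

\subsection{Orthogonality of accumulated reflections}

In this subsection \(\hat w_1,\dotsc,\hat w_k\) may come from any source.
Let \(\hat Q^{(k)}=\hat U\), and let \(\hat Q^{(i-1)}\) be the result of Step~\ref{step:acc} for the index \(i\), so that \(\hat Q=\hat Q^{(0)}\).
We replace \(\kappa\) by the two \emph{growth factors}
\[
\alpha=\norm{B}_2^{1/2}\max_i\norm{\hat w_i}_2,
\qquad
\beta=k^{-1/2}\norm{B}_2^{1/2}\max_i\norm{\hat Q^{(i)}}_\fro.
\]
Put \(\eta=0\) for full accumulation, and \(\eta=\bigl(\sum_{j<i}\lvert\hat u_j\herm B\hat w_i\rvert^2\bigr)^{1/2}\) for half accumulation.

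\begin{theorem}
\label{thm:general}
Suppose that \(\epso\leq1\) and \(10k\epsn\leq1\), and let
\[
\delta=\tau\bigl(k\alpha\beta\epsB+\sqrt k\,\epsn+\eta\bigr)+k^{3/2}\beta\macheps.
\]
Then \(\norm{\hat Q^{(m)}-H_{m+1}\dotsm H_k\hat U}_B\leq5\delta\) for \(0\leq m\leq k\), and
\[
\norm{\hat Q\herm B\hat Q-I_k}_2\leq\epso+15\delta+25\delta^2.
\]
\end{theorem}
\begin{proof}
Let \(a_i\) be the row vector of inner products computed for the index \(i\), with zeros for any skipped columns.
Define \(d_i\) and \(F_i\) by
\begin{equation}
\label{eq:step}
a_i=\hat w_i\herm B\hat Q^{(i)}+d_i,
\qquad
\hat Q^{(i-1)}=\hat Q^{(i)}-2\hat w_ia_i+F_i,
\end{equation}
and let \(D\) have rows \(d_i\).
By~\eqref{eq:model}, the rounding errors in \(d_i\) have norm at most \(\sqrt k\alpha\beta\epsB\).
A skipped column \(j<i\) still equals \(\hat u_j\), so it contributes the entry \(-\hat w_i\herm B\hat u_j\) to \(d_i\).

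An updated entry has the form \(y'=(y-t(1+\epsilon_1))(1+\epsilon_2)\) with \(|\epsilon_1|,|\epsilon_2|\leq\macheps\).
Thus \(y'-(y-t)=y'\epsilon_2/(1+\epsilon_2)-t\epsilon_1\) and \(|t|\leq|y|/0.9+|y'|/0.81\), so the error in this entry is at most \(\macheps(1.5|y|+2.5|y'|)\).
Altogether,
\begin{equation}
\label{eq:DF}
\norm{D}_\fro\leq k\alpha\beta\epsB+\eta,
\qquad
\norm{B}_2^{1/2}\norm{F_i}_\fro\leq4\sqrt k\,\beta\macheps.
\end{equation}

With \(s_i=\norm{\hat w_i}_B\), we rewrite~\eqref{eq:step} as
\[
\hat Q^{(i-1)}=H_i\hat Q^{(i)}-2w_i\xi_i+F_i,
\qquad
\xi_i=(s_i^2-1)w_i\herm B\hat Q^{(i)}+s_id_i.
\]
Therefore
\[
\hat Q^{(m)}-H_{m+1}\dotsm H_k\hat U
=-2\sum_{i>m}(H_{m+1}\dotsm H_{i-1}w_i)\,\xi_i+\sum_{i>m}H_{m+1}\dotsm H_{i-1}F_i.
\]
Let \(\Delta\) be the largest \(B\)-norm of the left-hand side over \(m\), so that \(\norm{\hat Q^{(i)}}_B\leq\sqrt2+\Delta\).
View the first sum as a matrix product and apply Lemma~\ref{lem:Z} to \(w_{m+1},\dotsc,w_k\).
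Deleting columns of \(W\) does not increase the quantity~\eqref{eq:tau}, so
\[
\Delta\leq2\tau\bigl(\sqrt k\,\epsn(\sqrt2+\Delta)+\sqrt{1.1}\,\norm{D}_\fro\bigr)+4k^{3/2}\beta\macheps
\leq\Delta/5+4\delta.
\]
Here we used \(\tau\sqrt k\epsn\leq k\epsn\leq1/10\).
Hence \(\Delta\leq5\delta\).
The matrix \(H_1\dotsm H_k\hat U\) has the same \(B\)-Gram matrix as \(\hat U\), so the loss of orthogonality of \(\hat Q\) is at most \(\epso+2\sqrt2\Delta+\Delta^2\).
\end{proof}

Theorem~\ref{thm:general} makes no assumption on \(\kappa\), and it contains~\eqref{eq:Shao}.
Indeed, if \(k\kappa\epsB\leq1\) and \(\epsn=O(\kappa\epsB)\), then by~\eqref{eq:onestep} every column of every \(\hat Q^{(i)}\) has \(B\)-norm \(O(1)\), so
\begin{equation}
\label{eq:crude}
\alpha=O(\kappa^{1/2}),\qquad\beta=O(\kappa^{1/2}).
\end{equation}
For full accumulation this gives \(\delta=O(k^{3/2}\kappa\epsB)\) and \(\delta^2=O(k^2\kappa\epsB)\).

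\subsection{Orthogonality with two-sided reorthogonalization}

To prove~\eqref{eq:main} we must bound \(\tau\), \(\alpha\) and \(\beta\) for the vectors that are actually computed.
We assume that
\begin{equation}
\label{eq:A}
\epsB\geq k\macheps,
\qquad
\chi:=k\kappa\epsB+\sqrt k\,\epso\leq c,
\end{equation}
where \(c>0\) is a sufficiently small absolute constant.
The first condition is mild: the standard error constant for a Euclidean inner product is already \(n\macheps\), and the estimate of \(\epsB\) in~\cite{Shao2021} for a dense \(B\) is about \(2n^{3/2}\macheps\).
We abbreviate
\[
\theta=\chi/\sqrt k=\sqrt k\,\kappa\epsB+\epso,
\qquad
\nu=\norm{B}_2^{1/2}\norm{\hat U}_2\in\bigl[\tfrac12,\sqrt{2\kappa}\,\bigr].
\]

We begin with one Gram--Schmidt step.
For a vector \(y\) and an index set \(J\), let
\[
\hat t=\fl(\hat U_J\herm By),\qquad
y'=\fl(y-\hat U_J\hat t)=y-\hat U_J\hat t+f,\qquad
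\rho=\norm{B}_2^{1/2}\norm{y}_2,
\]
so that \(\norm{y}_B\leq\rho\leq\kappa^{1/2}\norm{y}_B\).
By~\eqref{eq:model} the error in \(\hat t\) is at most \(\sqrt k\nu\rho\epsB\), and hence \(\norm{\hat t}_2=O(\norm{y}_B)\).
The usual bound for a matrix--vector product gives \(\norm{f}_2=O(k\macheps)(\norm{y}_2+\norm{\hat U}_\fro\norm{\hat t}_2)\).
Moreover,
\[
\hat U_J\herm By'=(I-\hat U_J\herm B\hat U_J)\hat t+(\hat U_J\herm By-\hat t)+\hat U_J\herm Bf.
\]
Since \(k\macheps\leq\epsB\), we conclude that
\begin{equation}
\label{eq:CGS}
\begin{aligned}
\norm{\hat t-\hat U_J\herm By}_2+\norm{B}_2^{1/2}\norm{f}_2&=O(\sqrt k\,\nu\rho\epsB),\\
\norm{\hat U_J\herm By'}_2&=O(\epso\norm{y}_B+\sqrt k\,\nu\rho\epsB).
\end{aligned}
\end{equation}
Both right-hand sides are \(O(\theta\norm{y}_B)\).

The next lemma holds for whatever vector enters Step~\ref{step:diag}.
This is why no assumption on \(X\) is needed.

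\begin{lemma}
\label{lem:w}
Assume~\eqref{eq:A}.
Let \(J=J_j\) be either set in~\eqref{eq:J}, and let \(x\) be the vector entering Step~\ref{step:diag} for the index \(j\).
Then Steps~\ref{step:diag} and~\ref{step:reorth} do not break down, and
\begin{enumerate}
\item[\textup{(a)}] \(1/2\leq\alpha=O(\kappa^{1/2})\) and \(\epsn=O(\alpha^2\epsB)\);
\item[\textup{(b)}] \(\norm{\hat U_J\herm B\hat w_j}_2=O\bigl(\epso+\sqrt k\,\nu(\alpha+\nu)\epsB\bigr)=O(\theta)\);
\item[\textup{(c)}] \(\lvert\hat u_j\herm B\hat w_j\rvert\geq1/\sqrt2-O(\theta)\);
\item[\textup{(d)}] \(x=H_j\hat u_j\hat r_{j,j}+O\bigl(\norm{\hat U_J\herm Bx}_2+\theta\norm{x}_B\bigr)\).
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix \(\bar U=\hat U(\hat U\herm B\hat U)^{-1/2}\) is \(B\)-orthonormal and \(\norm{\hat U-\bar U}_B\leq\epso\).
Let \(\bar u\) be its \(j\)th column and \(\Pi=I_n-\bar U_J\bar U_J\herm B\).
Since \(j\notin J\), we have \(\Pi\bar u=\bar u\).

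If \(x\neq0\), then \(|\hat r_{j,j}|=(1+O(\theta))\norm{x}_B\), and we let \(v=x/(\norm{x}_B\sign\hat r_{j,j})\).
If \(x=0\), we let \(v=0\).
In both cases \(\hat v=v+O(\theta)\).
As \(\fl(\hat u_j\herm Bx)=\bar u\herm Bx+O(\theta\norm{x}_B)\), the choice of sign gives
\[
\bar u\herm Bv=-\gamma+O(\theta)\qquad\text{for some \(\gamma\in[0,1]\)}.
\]
By~\eqref{eq:CGS}, \(\hat h=\Pi v-\bar u+O(\theta)\).
Hence
\begin{equation}
\label{eq:h}
\bar u\herm B\hat h=-(1+\gamma)+O(\theta),
\qquad
\norm{\hat h}_B^2\leq2+2\gamma+O(\theta).
\end{equation}
In particular, \(\norm{\hat h}_B\) and its computed value \(\hat s\) lie in \([1/2,3]\), and \(\hat w_j=\hat h/\norm{\hat h}_B+O(\theta)\).
This holds for all \(j\) and gives the bounds on \(\alpha\).
Part~(c) follows from~\eqref{eq:h}, because \((1+\gamma)/\sqrt{2+2\gamma}\geq1/\sqrt2\).

The vector \(\hat w_j\) equals \(\hat h/\hat s\) up to entrywise relative errors \(\macheps\).
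Thus \(\norm{B}_2^{1/2}\norm{\hat h}_2=O(\alpha)\) and \(\hat w_j=\hat h/\hat s+O(\alpha\macheps)\).
By~\eqref{eq:model}, \(\hat s^2=\norm{\hat h}_B^2+O(\alpha^2\epsB)\), which completes~(a).

For~(b), apply~\eqref{eq:CGS} with \(y=\hat g\) and \(y'=\hat h\).
Here \(\norm{\hat g}_B=O(1)\), and the identity \(\hat g=\hat h+\hat U_J\hat t-f\) shows that \(\rho=O(\alpha+\nu)\).
The division by \(\hat s\) adds only \(O(\alpha\macheps)\).

Part~(d) is trivial if \(x=0\).
Otherwise put \(b=v-\bar u\).
Then \(\norm{b}_B^2=2+2\gamma+O(\theta)\) and \(2b\herm B\bar u=-\norm{b}_B^2+O(\theta)\), so the reflection along \(b/\norm{b}_B\) maps \(\bar u\) to \(v+O(\theta)\).
This reflection differs from \(H_j\), as an operator in the \(B\)-norm, by twice the sine of the \(B\)-angle between \(b\) and \(\hat w_j\).
The sine is at most
\[
\norm{\hat s\hat w_j-b}_B/\norm{b}_B=O\bigl(\theta+\norm{\hat U_J\herm Bv}_2\bigr).
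\]
Hence \(H_j\hat u_j=v+O(\theta+\norm{\hat U_J\herm Bv}_2)\).
Multiplying by \(\hat r_{j,j}\) gives~(d).
\end{proof}

By Lemma~\ref{lem:w}, assumption~\eqref{eq:A} implies the hypotheses of Theorem~\ref{thm:general}, the bounds~\eqref{eq:crude}, and \(\eta=O(\chi)\).
For every variant of Algorithm~\ref{alg:house} we therefore have
\begin{equation}
\label{eq:delta}
\norm{D}_\fro=O(\chi),\qquad
k^{3/2}\beta\macheps=O(\sqrt k\,\kappa^{1/2}\epsB),\qquad
\delta=O(\tau\chi).
\end{equation}

\begin{theorem}
\label{thm:main}
Assume~\eqref{eq:A}, and apply Algorithm~\ref{alg:house}, left- or right-looking, with two-sided reorthogonalization to any \(X\in\F^{n\times k}\).
Let \(\mu=\norm{B}_2^{1/2}(\norm{\hat U}_2+\norm{\hat Q}_2)\).
Then
\[
\tau\leq2,\qquad\alpha=O(\sqrt k\,\mu),\qquad\beta=O(\mu).
\]
With full accumulation,
\[
\norm{\hat Q\herm B\hat Q-I_k}_2\leq\epso+O\bigl(\min\{k\kappa,\;k^{3/2}\mu^2\}\,\epsB\bigr).
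\]
With half accumulation, the same bound holds with an additional term \(O(\sqrt k\,\epso)\).
\end{theorem}
\begin{proof}
Let \(L=\hat U\herm B\hat W\).
By Lemma~\ref{lem:w}, its diagonal entries have modulus between \(1/\sqrt2-O(\theta)\) and \(1+O(\theta)\), and its off-diagonal part has Frobenius norm \(O(\chi)\).
For small \(c\), its singular values thus lie in \([0.65,1.1]\), and
\[
\sigma_{\min}(B^{1/2}W)\geq\frac{\sigma_{\min}(L)}{\norm{\hat U}_B\sqrt{1+\epsn}}\geq\frac12.
\]
So \(\tau\leq2\), and \(\delta\leq1\) by~\eqref{eq:delta}.

To bound the growth factors, we express \(\hat W\) in terms of \(\hat U-\hat Q\).
Summing~\eqref{eq:step} gives
\begin{equation}
\label{eq:S}
S_i:=2\sum_{l>i}\hat w_la_l=\hat U-\hat Q^{(i)}+\Phi_i,
\qquad\Phi_i=\sum_{l>i}F_l.
\end{equation}
By~\eqref{eq:DF} and~\eqref{eq:delta}, \(\norm{B}_2^{1/2}\norm{\Phi_i}_\fro=O(\theta)\).
Using Theorem~\ref{thm:general} and \(\mu\geq\nu\geq1/2\), we get
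\begin{equation}
\label{eq:Sbound}
\norm{S_i}_B=O(1),\qquad\norm{B}_2^{1/2}\norm{S_0}_2=O(\mu).
\end{equation}
Let \(A\) have rows \(a_i\), and let \(K\) be unit upper triangular with \(K_{i,l}=2\hat w_i\herm B\hat w_l\) for \(l>i\).
By~\eqref{eq:step} and~\eqref{eq:S}, row \(i\) of \(M=KA\) is
\[
a_i+\hat w_i\herm BS_i=\hat w_i\herm B\hat U+d_i+\hat w_i\herm B\Phi_i.
\]
Hence \(\norm{M-L\herm}_\fro=O(\chi)\), and \(\norm{M}_2,\norm{M^{-1}}_2\leq2\) for small \(c\).
Since \(S_0=2\hat WA\), we obtain
\begin{equation}
\label{eq:W}
2\hat W=S_0M^{-1}K.
\end{equation}
Each column of \(K\) has norm \(O(\sqrt k)\), so \(\alpha=O(\sqrt k\mu)\) by~\eqref{eq:Sbound}.

Next, let \(A^{(i)}\) be \(A\) with its first \(i\) rows set to zero.
By~\eqref{eq:W}, \(S_i=2\hat WA^{(i)}=S_0M^{-1}KA^{(i)}\).
Row \(l\) of \(KA^{(i)}\) equals row \(l\) of \(M\) if \(l>i\), and equals \(\hat w_l\herm BS_i\) if \(l\leq i\).
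In both cases it has norm \(O(1)\).
Therefore \(\norm{KA^{(i)}}_\fro=O(\sqrt k)\) and \(\norm{B}_2^{1/2}\norm{S_i}_\fro=O(\sqrt k\mu)\).
Now~\eqref{eq:S} yields \(\beta=O(\mu)\).

By Theorem~\ref{thm:general} and \(\delta\leq1\), the loss of orthogonality is at most \(\epso+40\delta\).
By Lemma~\ref{lem:w}(a),
\[
\delta=O\bigl((k\alpha\beta+\sqrt k\,\alpha^2+\sqrt k\,\beta)\epsB+\eta\bigr).
\]
Here \(\eta=0\) for full accumulation, and \(\eta=O(\sqrt k\epso+k\nu(\alpha+\nu)\epsB)\) for half accumulation by Lemma~\ref{lem:w}(b).
Inserting \(\alpha,\beta,\nu=O(\kappa^{1/2})\) gives the bound with \(k\kappa\).
Inserting \(\alpha=O(\sqrt k\mu)\) and \(\beta,\nu=O(\mu)\) gives the bound with \(k^{3/2}\mu^2\).
\end{proof}

\subsection{Residual of the computed factorization}

Theorem~\ref{thm:main} does not require an aligned basis.
Alignment is needed for the residual, because it ensures that the two-sided step discards only small components of \(X\).
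We measure it by the least \(\epsa\geq0\) such that
\[
\norm{\hat U_{>j}\herm Bx_j}_2\leq\epsa\norm{x_j}_B\qquad(1\leq j\leq k).
\]
The following theorem is proved in the Appendix.

\begin{theorem}
\label{thm:residual}
Assume~\eqref{eq:A}, and apply Algorithm~\ref{alg:house}, left- or right-looking, with full or half accumulation, to any \(X\in\F^{n\times k}\).
\begin{enumerate}
\item[\textup{(a)}] With one-sided reorthogonalization, and if also \(\sqrt k\chi\leq c\), then for every \(j\)
\[
\norm{x_j-\hat Q\hat Re_j}_B=O(k^{3/2}\kappa\epsB+k\epso)\norm{x_j}_B.
\]
\item[\textup{(b)}] With two-sided reorthogonalization, for every \(j\)
\[
\norm{x_j-\hat Q\hat Re_j}_B=O(k\kappa\epsB+\sqrt k\,\epso+\epsa)\norm{x_j}_B.
\]
\end{enumerate}
Both bounds hold in the \(2\)-norm with an additional factor \(\kappa^{1/2}\).
\end{theorem}

\subsection{Errors in the initial basis}

\begin{lemma}
\label{lem:init}
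If \(\epsB\geq k\macheps\) and \(k\kappa\epsB\leq c\), then Algorithm~\ref{alg:init} runs to completion, and its output satisfies
\[
\nu^2=O(\norm{B}_2\norm{\tilde B^{-1}}_2)=O(\kappa),\qquad
\epso=O(k\nu^2\epsB),\qquad
\epsa=O(\sqrt k\,\kappa\epsB).
\]
\end{lemma}
\begin{proof}
We use standard results from~\cite{Higham2002}; complex arithmetic only changes their constants.
The computed \(\tilde B\), stored as a Hermitian matrix, has error at most \(k\epsB\norm{B}_2\).
Since \(k^2\kappa\macheps\leq c\), its Cholesky factorization succeeds.
The error bounds for Cholesky factorization and substitution~\cite[Chapters~8 and~10]{Higham2002} give \(\hat T\herm\hat T=\tilde B+E\) and \(\hat T\hat V=I_k+E'\) with
\[
\norm{E}_2=O(k\epsB+k^2\macheps)\norm{B}_2,\qquad
\norm{E'}_2=O(k^2\macheps)\norm{\hat T}_2\norm{\hat V}_2.
\]
Hence \(\nu_0^2:=\norm{B}_2\norm{\hat V}_2^2=O(\norm{B}_2\norm{\tilde B^{-1}}_2)\), which is \(O(\kappa)\) by interlacing.
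Since \(\hat V\herm\tilde B\hat V=(I_k+E')\herm(I_k+E')-\hat V\herm E\hat V\), the loss of orthogonality of \(\hat U^{(0)}\) is \(O(k\nu_0^2\epsB)\).

The Givens rotations can be grouped into at most \(2k\) stages of disjoint rotations.
By~\cite[Section~19.6]{Higham2002}, there are a unitary \(P\) and an upper triangular \(\hat S\) with
\[
[\hat S,\hat U\herm]=P\herm\bigl([\hat C,(\hat U^{(0)})\herm]+E''\bigr),
\]
where each column of \(E''\) has norm \(O(k\macheps)\) relative to the column it perturbs.
Thus \(\norm{B}_2^{1/2}\norm{\hat U-\hat U^{(0)}P}_2=O(\sqrt k\nu_0\epsB)\), which gives the claims on \(\nu\) and \(\epso\).
Together with~\eqref{eq:model} it also gives \(\norm{\hat U\herm Bx_j-\hat Se_j}_2=O(\sqrt k\kappa\epsB)\norm{x_j}_B\), and this bounds \(\epsa\).
\end{proof}

Combining Lemma~\ref{lem:init} with Theorems~\ref{thm:main} and~\ref{thm:residual} gives a statement about the whole computation.

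\begin{corollary}
\label{cor:total}
Suppose that \(\epsB\geq k\macheps\) and that \(k^{3/2}\kappa\epsB\) is below a sufficiently small absolute constant.
Run Algorithm~\ref{alg:init}, followed by Algorithm~\ref{alg:house} with two-sided reorthogonalization and full accumulation.
This takes \(O(k^2)\) inner products, and for every \(X\) and \(j\)
\[
\norm{\hat Q\herm B\hat Q-I_k}_2=O\bigl(\min\{k\kappa,k^{3/2}\mu^2\}\epsB\bigr),
\qquad
\norm{x_j-\hat Q\hat Re_j}_B=O(k^{3/2}\kappa\epsB)\norm{x_j}_B.
\]
\end{corollary}

\section{Worst-case examples}
\label{sec:examples}

The results of this section concern the rounding model.
In each of them some inner products receive errors permitted by~\eqref{eq:model}, and all other operations are exact.
They show what cannot be proved from the model; a particular implementation of the inner product may be more accurate.
The first two examples use the one-sided algorithm, in any of its variants, with \(U=[e_1,\dotsc,e_k]\).
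In both, this is the basis that~\cite[Algorithm~3]{Shao2021} returns.

\subsection{Superlinear growth in \texorpdfstring{\(k\)}{k}}

\begin{proposition}
\label{prop:cycle}
Let \(k\geq2\), \(\kappa\geq1\) and \(2k\kappa\epsB\leq1\).
For \(B=\diag(I_k,\kappa)\) and \(X=-[e_2,\dotsc,e_k,e_1]\), there are errors obeying~\eqref{eq:model} for which the one-sided algorithm gives
\[
\norm{\hat Q\trans B\hat Q-I_k}_2\geq(k-1)^{3/2}\kappa\epsB/\sqrt6.
\]
\end{proposition}
\begin{proof}
Compute the Householder vectors exactly.
They are \(w_i=(e_{i+1}-e_i)/\sqrt2\) for \(i<k\), and \(w_k=-e_k\).
The exact basis is \([e_2,\dotsc,e_k,-e_1]\), and \(z_i=(e_{i+1}-e_1)/\sqrt2\) for \(i<k\).

In Step~\ref{step:acc}, add \(\kappa\epsB/2\) to the inner product of \(w_i\) with column \(j\) whenever \(i\leq j<k\).
Each column stays within \(k\kappa\epsB\leq1/2\) of a unit vector, so these errors obey~\eqref{eq:model}.
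We obtain \(\hat q_k=-e_1\), and \(\hat q_j=e_{j+1}-\kappa\epsB\sum_{i\leq j}z_i\) for \(j<k\).
Hence \(\hat q_k\trans B\hat q_j=-j\kappa\epsB/\sqrt2\).
Now take the norm of the last row of \(\hat Q\trans B\hat Q-I_k\) and use \(\sum_{j<k}j^2\geq(k-1)^3/3\).
\end{proof}

So the first-order term \(k^{3/2}\kappa\epsB\) is sharp for the unmodified algorithm.

\subsection{Exponential growth of the Householder vectors}

The next example shows that the Householder vectors can be exponentially longer in the \(2\)-norm than the columns of \(U\) and \(Q\).
We build the input from prescribed reflections.
He and Shao~\cite[Appendix~A]{HS2026} use a reversal of this kind to produce an ill-conditioned block kernel.

\begin{proposition}
\label{prop:growth}
Let \(k\geq15\), \(\kappa=(6/5)^{2k-4}\), \(\kappa^{3/2}\epsB\leq1\) and \(B=\diag(I_k,\kappa^{-1})\).
There are a matrix \(X\) with \(X\trans BX=I_k\) and \(\kappa_2(X)\leq2\), and errors obeying~\eqref{eq:model}, for which the one-sided algorithm gives \(\mu\leq3\) and
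\[
\norm{\hat Q\trans B\hat Q-I_k}_2\geq\frac{\kappa\epsB}{32},
\qquad
\frac{\norm{X-\hat Q\hat R}_2}{\norm{X}_2}\geq\frac{\kappa^{3/2}\epsB}{1000}.
\]
\end{proposition}
\begin{proof}
For \(0\leq i\leq k-2\), put \(s_i=\frac12(6/5)^{i-k+2}\) and \(y_i=s_i(e_{i+1}+\frac12e_{i+2})\).
Put also \(y_{k-1}=\frac14e_k\) and \(y_k=0\).
Define the unit vectors
\[
p_i=y_i+\gamma_ie_{k+1},\qquad
\bar w_i=\frac{p_{i-1}-p_i}{\norm{p_{i-1}-p_i}_2},
\qquad\text{where }\gamma_i=\sqrt{1-\norm{y_i}_2^2}\geq\frac{\sqrt{11}}4.
\]
Then \(\bar H_i=I-2\bar w_i\bar w_i\trans\) maps \(p_i\) to \(p_{i-1}\).
For \(1\leq i\leq k-2\),
\[
y_{i-1}-y_i=s_{i-1}(e_i-0.7e_{i+1}-0.6e_{i+2}),
\qquad
|\gamma_{i-1}-\gamma_i|=\frac{0.55s_{i-1}^2}{\gamma_{i-1}+\gamma_i}\leq0.2s_{i-1}.
\]
For \(i=k-1\) and \(i=k\), the difference \(y_{i-1}-y_i\) is \(\frac12e_{k-1}\) and \(\frac14e_k\), while \(|\gamma_{i-1}-\gamma_i|\) is below \(\frac14\) and \(\frac1{16}\), respectively.
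In every case the first \(i-1\) entries of \(\bar w_i\) vanish, and its \(i\)th entry \(\omega_i\) exceeds \(1/\sqrt2\).

Let \(\bar Q=\bar H_1\dotsm\bar H_k[e_1,\dotsc,e_k]\) and \(X=B^{-1/2}\bar Q\).
By induction, in exact arithmetic the vector entering Step~\ref{step:diag} is \(B^{-1/2}\bar H_je_j\), whose \(j\)th entry \(1-2\omega_j^2\) is negative.
The algorithm therefore finds \(R=I_k\) and \(w_j=-B^{-1/2}\bar w_j\).

Since \(p_0=\bar H_1\dotsm\bar H_ke_{k+1}\), we have \(\bar Q\trans p_0=0\).
So the last row of \(\bar Q\) has norm at most \(\norm{y_0}_2/\gamma_0\), where \(\norm{y_0}_2=\frac{\sqrt5}4\kappa^{-1/2}<\frac1{16}\).
It follows that \(\norm{X}_2^2\leq16/11\).
Also \(\sigma_{\min}(X)\geq1\), because \(\norm{B}_2=1\).

We commit a single error.
Both \((e_{k+1}\trans\bar w_k)^2\) and \((p_{k-1}\trans\bar w_k)^2\) equal \((1-\gamma_{k-1})/2\geq1/64\).
The vector \(h\) for \(j=k\) thus satisfies \(\norm{h}_2^2\geq\kappa\,h\trans Bh/64\).
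Hence~\eqref{eq:model} permits \(\fl(h\trans Bh)=h\trans Bh/(1+\sigma)\) with \(\sigma=\kappa\epsB/64\).
Then \(\hat w_k=\sqrt{1+\sigma}\,w_k\), and only the last column of \(\hat Q\) is affected.
With \(\bar z=\bar H_1\dotsm\bar H_{k-1}\bar w_k\),
\[
\norm{\hat q_k}_B^2=1+4\sigma(1+\sigma)\omega_k^2\geq1+2\sigma,
\qquad
\hat q_k-x_k=-2\sigma\omega_kB^{-1/2}\bar z.
\]
The first relation gives the loss of orthogonality.
From \(p_0\trans\bar z=p_{k-1}\trans\bar w_k\geq1/8\) and \(\norm{y_0}_2<1/16\) we get \(e_{k+1}\trans\bar z\geq1/16\).
Therefore
\[
\frac{\sqrt2}{1024}\kappa^{3/2}\epsB\leq\norm{\hat q_k-x_k}_2\leq\frac1{32}\kappa^{3/2}\epsB\leq\frac1{32}.
\]
This yields the bound on the residual and \(\mu\leq3\).
\end{proof}

Here \(\epso=0\), and \(\kappa\) is exponential in \(k\).
Consequently, for no polynomial \(p\) does the model imply that the unmodified algorithm has loss of orthogonality at most \(\epso+p(k)\mu^2\epsB\).
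Nor does it imply a relative \(2\)-norm residual of at most \(p(k)\kappa^a\epsB\) with \(a<3/2\), even when \(\epso=0\).
The exponent \(3/2\) from Theorem~\ref{thm:residual}(a) is thus sharp.

\subsection{A lower bound for all algorithms}

\begin{theorem}
\label{thm:lower}
Let \(k\geq2\), \(n\geq\max\{k,3\}\), \(\kappa\geq2\) and \(k\kappa\epsB\leq1\).
Consider a deterministic algorithm that accesses \(B\) only through at most \(N\geq1\) inner products, possibly chosen adaptively, and returns \(\hat Q\in\F^{n\times k}\).
There are a matrix \(B\) with \(\kappa_2(B)=\kappa\) and errors obeying~\eqref{eq:model} for which
\[
\norm{\hat Q\herm B\hat Q-I_k}_2\geq\frac{(k-1)\kappa\epsB}{12\ln(9N)}.
\]
\end{theorem}
\begin{proof}
Let \(t=(k-1)\kappa\epsB/(4\ln(9N))\leq1\).
Answer all queries exactly for \(B_0=\diag(\kappa,1,\dotsc,1)\), and let \(\hat Q\) be the output.
If \(\hat Q\) is rank deficient, its loss of orthogonality is at least \(1\).
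Otherwise \(\Span(\hat Q)\) contains Euclidean orthonormal vectors \(b_1,\dotsc,b_{k-1}\) orthogonal to \(e_1\).

Let \(z=(k-1)^{-1/2}\sum_l\pm b_l\) with independent uniform signs.
Hoeffding's inequality~\cite{Hoeffding1963} says that \(|\sum_l\pm a_l|>s\norm{a}_2\) has probability at most \(2e^{-s^2/2}\) for real \(a\).
Applying it to real and imaginary parts shows that, for a fixed \(v\), the inequality
\[
|z\herm v|^2\leq\frac{4\ln(9N)}{k-1}\norm{v}_2^2
\]
fails with probability at most \(4/(9N)\).
We can therefore fix the signs so that it holds for all of the at most \(2N\) queried vectors.

The matrix \(B_1=B_0+tzz\herm\) has norm and condition number \(\kappa\).
For each queried pair, \(|v\herm(B_1-B_0)w|\leq\kappa\epsB\norm{v}_2\norm{w}_2\).
The same answers thus obey~\eqref{eq:model} for \(B_1\), and they lead to the same \(\hat Q\).
Let \(\ell\) be the larger of its losses of orthogonality for \(B_0\) and \(B_1\), and write \(z=\hat Qy\).
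Then
\[
(1-\ell)\norm{y}_2^2\leq z\herm B_0z=1,
\qquad
1+t=z\herm B_1z\leq(1+\ell)\norm{y}_2^2.
\]
Hence \(\ell\geq t/(2+t)\geq t/3\).
\end{proof}

When \(N\) is polynomial in \(k\), this matches the bound \(O(k\kappa\epsB)\) of Corollary~\ref{cor:total} up to a factor \(O(\log k)\).

\section{Concluding remarks}
\label{sec:conclusions}

The accuracy of Householder orthogonalization in the \(B\)-inner product depends on how nearly dependent the Householder vectors are and on how long they are in the \(2\)-norm.
Under~\eqref{eq:A}, two-sided reorthogonalization controls both quantities, and an aligned basis keeps the residual small.
The examples show that, in the rounding model, the bounds~\eqref{eq:main} cannot be reached without changing the original algorithm.

Some questions remain.
We do not know whether the logarithm in Theorem~\ref{thm:lower} is needed when \(N=O(k^2)\), or whether some Householder method attains \(O(k\mu^2\epsB)\).
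Algorithm~\ref{alg:init} takes all of \(X\) in advance, and we have not analyzed a version for columns that arrive one at a time.
We also give no residual bound for the algorithm without reorthogonalization, and we report no numerical experiments.

\section*{Appendix---Proof of Theorem~\ref{thm:residual}}

Put \(\zeta=\tau\chi\).
In case~(a) we have \(\zeta\leq\sqrt k\chi\leq c\), and in case~(b) we have \(\zeta\leq2\chi\leq2c\) by Theorem~\ref{thm:main}.
Fix \(j\).
If \(x_j=0\), then \(\hat Re_j=0\).
Otherwise all estimates below scale with \(\norm{x_j}_B\), so we take \(\norm{x_j}_B=1\).
We must show that the residual is \(O(\zeta)\) in case~(a) and \(O(\zeta+\epsa)\) in case~(b).

Let \(q_i=H_1\dotsm H_i\hat u_i\) and \(Q=[q_1,\dotsc,q_k]\).
By Lemma~\ref{lem:Z}, for \(l\leq m\),
\[
H_1\dotsm H_m\hat u_l-q_l=-2\sum_{l<i\leq m}z_i(w_i\herm B\hat u_l).
\]
By Lemma~\ref{lem:w}(b), the coefficients form a matrix of Frobenius norm \(O(\chi)\).
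Hence, for \(m\leq k\),
\begin{equation}
\label{eq:R1}
\norm{B^{1/2}(H_1\dotsm H_m\hat U_m-Q_m)}_\fro=O(\zeta).
\end{equation}
Together with \(\sqrt k\epso\leq\zeta\), Theorem~\ref{thm:general} and~\eqref{eq:delta}, this gives
\begin{equation}
\label{eq:R2}
\norm{Q\herm BQ-I_k}_\fro=O(\zeta),
\qquad
\norm{\hat Q-Q}_B=O(\zeta).
\end{equation}

Now let \(m=j-1\), \(G=H_1\dotsm H_m\) and \(\hat r=[\hat r_{1,j},\dotsc,\hat r_{m,j}]\trans\).
Let \(x\) be the computed vector entering Step~\ref{step:diag}.
We claim that
\begin{equation}
\label{eq:R3}
\norm{\hat r}_2+\norm{x}_B=O(1),\qquad
x_j=Q_m\hat r+Gx+O(\zeta),\qquad
\norm{\hat U_m\herm Bx}_2=O(\zeta).
\end{equation}

\emph{Left-looking version.}
By~\eqref{eq:onestep}, the inner loop produces \(y=G^{-1}x_j+O(\chi)\).
By~\eqref{eq:CGS}, we have \(\norm{\hat r}_2=O(1)\), \(x=y-\hat U_m\hat r+O(\theta)\) and \(\norm{\hat U_m\herm Bx}_2=O(\theta)\).
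Multiplying the equation for \(x\) by \(G\) and using~\eqref{eq:R1} proves~\eqref{eq:R3}.

\emph{Right-looking version.}
Let \(x^{(i)}\) be the vector after \(i\) passes of the inner loop, and let \(p_i=H_1\dotsm H_ix^{(i)}\).
Thus \(p_0=x_j\) and \(p_m=Gx\).
Since \(\hat u_i\herm BH_ix^{(i-1)}=q_i\herm Bp_{i-1}\), estimates~\eqref{eq:model} and~\eqref{eq:onestep} give
\[
\hat r_{i,j}=q_i\herm Bp_{i-1}+\phi_i,\qquad
p_i=p_{i-1}-q_i\hat r_{i,j}+f_i,
\]
where \(|\phi_i|+\norm{f_i}_B=O(\kappa\epsB)\norm{p_{i-1}}_B\).
As \(\norm{q_i}_B^2\leq1+\epso\leq3/2\), it follows that
\[
\norm{p_i}_B^2\leq\bigl(1+O(\kappa\epsB)\bigr)\norm{p_{i-1}}_B^2-\tfrac12|\hat r_{i,j}|^2.
\]
Hence \(\norm{p_i}_B=O(1)\) for all \(i\), and summing gives \(\norm{\hat r}_2=O(1)\).
Summing the recurrence for \(p_i\) gives the second claim in~\eqref{eq:R3}.
For the third, observe that for \(l\leq m\)
\[
q_l\herm Bp_m=-\phi_l-\sum_{i=l}^m(Q\herm BQ-I_k)_{l,i}\,\hat r_{i,j}+\sum_{i=l}^mq_l\herm Bf_i.
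\]
Regard the three terms as vectors indexed by \(l\).
The first has norm \(O(\sqrt k\kappa\epsB)\).
The second has norm \(O(\zeta)\) by~\eqref{eq:R2}.
The third has norm at most \(\sum_i\norm{Q_i\herm Bf_i}_2=O(k\kappa\epsB)\).
So \(\norm{Q_m\herm Bp_m}_2=O(\zeta)\).
Since \(\hat U_m\herm Bx=(G\hat U_m)\herm Bp_m\), estimate~\eqref{eq:R1} completes the proof of~\eqref{eq:R3}.

\emph{Conclusion.}
In case~(a), \eqref{eq:R3} says that \(\norm{\hat U_{J_j}\herm Bx}_2=O(\zeta)\).
In case~(b) we must also bound \(\hat U_{>j}\herm Bx\).
Lemmas~\ref{lem:Z} and~\ref{lem:w}(b) give
\[
\norm{G\hat U_{>j}-\hat U_{>j}}_B=2\norm{Z_mW_m\herm B\hat U_{>j}}_B=O(\zeta).
\]
By~\eqref{eq:R1} and~\eqref{eq:R3}, \(Gx=x_j-G\hat U_m\hat r+O(\zeta)\).
Therefore
\begin{align*}
\norm{\hat U_{>j}\herm Bx}_2
&=\norm{(G\hat U_{>j})\herm B(Gx)}_2\\
&\leq\norm{\hat U_{>j}\herm Bx_j}_2+\norm{\hat U_{>j}\herm B\hat U_m\hat r}_2+O(\zeta)
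=O(\zeta+\epsa).
\end{align*}
Let \(\zeta'=\zeta\) in case~(a) and \(\zeta'=\zeta+\epsa\) in case~(b).
Lemma~\ref{lem:w}(d) now yields \(Gx=q_j\hat r_{j,j}+O(\zeta')\).
By~\eqref{eq:R3}, \(x_j=Q\hat Re_j+O(\zeta')\) and \(\norm{\hat Re_j}_2=O(1)\).
By~\eqref{eq:R2} we may replace \(Q\) by \(\hat Q\), which proves both bounds.
The \(2\)-norm version follows from \(\lambda_{\min}(B)\norm{y}_2^2\leq\norm{y}_B^2\leq\lambda_{\max}(B)\norm{y}_2^2\).
\qed

\begin{thebibliography}{99}

\bibitem{BV1987}
C.~Bischof and C.~Van Loan.
The WY representation for products of Householder matrices.
\emph{SIAM J. Sci. Stat. Comput.}, 8:s2--s13, 1987.

\bibitem{BP1992}
\AA.~Bj\"orck and C.~C. Paige.
Loss and recapture of orthogonality in the modified Gram--Schmidt algorithm.
\emph{SIAM J. Matrix Anal. Appl.}, 13:176--190, 1992.

\bibitem{DGHL2012}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou.
Communication-optimal parallel and sequential QR and LU factorizations.
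\emph{SIAM J. Sci. Comput.}, 34:A206--A239, 2012.

\bibitem{FKNYY2020}
T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and Y.~Yanagisawa.
Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices.
\emph{SIAM J. Sci. Comput.}, 42:A477--A503, 2020.

\bibitem{HS2026}
Z.-A. He and M.~Shao.
On two-stage Householder orthogonalization.
arXiv:2602.14449, 2026.

\bibitem{Higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, 2nd edition, 2002.

\bibitem{Hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{LL2014}
B.~R. Lowery and J.~Langou.
Stability analysis of QR factorization in an oblique inner product.
arXiv:1401.5171, 2014.

\bibitem{RTSK2012}
M.~Rozlo\v zn\'\i k, M.~T\r uma, A.~Smoktunowicz, and J.~Kopal.
Numerical stability of orthogonalization methods with a non-standard inner product.
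\emph{BIT}, 52:1035--1058, 2012.

\bibitem{Shao2021}
M.~Shao.
Householder orthogonalization with a non-standard inner product.
arXiv:2104.04180, 2021.

\bibitem{Trefethen2010}
L.~N. Trefethen.
Householder triangularization of a quasimatrix.
\emph{IMA J. Numer. Anal.}, 30:887--897, 2010.

\end{thebibliography}

\end{document}
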